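# The Geometric Heat Flow without Curvature Bounds: Exponential Convergence and Logarithmic Stopping Times for Most Endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric heat flow computes geodesics by deforming a curve with fixed endpoints. Gessow and Lopez proved that it converges exponentially when a curvature term stays below 4. We give a quantitative guarantee that needs no curvature assumption. On any complete Riemannian manifold, fix one endpoint and a bound on the length of the initial curve. If the other endpoint avoids a set of volume at most $\delta$, then every solution converges in $C^1$ to a geodesic, at an exponential rate of order at least $\sqrt\delta$. Uniformly in the initial curve, the total time spent farther than $\epsilon$ from the set of geodesics is $O(\delta^{-1/2-\eta}\log(2/(\delta\epsilon)))$ for every $\eta>0$, and $\eta=0$ is allowed for real-analytic submanifolds of Euclidean space. The exponent $1/2$ is optimal in every dimension $n\ge2$. For arbitrary endpoints, we raise the threshold 4 to its optimal value $\pi^2$ and give a version that involves only the sectional curvature and the initial length.

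## I. Introduction

Geodesics between two given points of a Riemannian manifold [1] must be computed repeatedly in contraction-based control [2] and motion planning [3]. One method is to evolve a connecting curve by the geometric heat flow, the one-dimensional case of the harmonic map heat flow [4], [5]. Gessow and Lopez [6] proved that this flow converges exponentially in $L_2$ if its velocity $J$ satisfies $\langle J,R(J,\partial_sc)\partial_sc\rangle<4\langle J,J\rangle$ uniformly. The left side scales like curvature times squared length, so the condition is restrictive for long curves in positive curvature.

Other results dispense with small curvature but are less quantitative. For closed curves, Koiso [7] proved convergence on compact analytic manifolds, in the spirit of Simon [8], and showed that it can fail on smooth ones. Generic metrics are treated in [9]. Exponential convergence to a *nondegenerate* limit was proved by Weber [10] for loops and by Slegers [11] for harmonic maps into nonpositively curved targets. Almost all pairs of points are nonconjugate [12], so these results suggest exponential convergence for almost all endpoints. They do not say how the rate is distributed over the endpoints, or how long an arbitrary initial curve takes to reach the regime where linearization applies.

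Our main result, Theorem 2, answers both questions on every complete manifold, for a fixed starting point and initial curves of bounded length. After a set of endpoints of volume $\delta$ is removed, the rate is at least a constant times $\sqrt\delta$. Moreover, every such curve comes within $\epsilon$ of a geodesic in time $O(\delta^{-1/2-\eta}\log(2/(\delta\epsilon)))$. In particular, the stopping time for the worst initial curve, averaged over the endpoint, is $O(\log(1/\epsilon))$. The constants depend on the manifold, the starting point and the length bound, and are not computed. Theorem 1 is a simpler, fully explicit result for all endpoints, with threshold $\pi^2$. Examples show that $\pi^2$ and the exponent $1/2$ are optimal, and that exceptional endpoints do occur.

The proof of Theorem 2 bounds the measure of the set of energies of approximate geodesics. Studying near-critical values by Taylor approximation and semialgebraic geometry is Yomdin's method [13], [14], and the use of tame geometry for gradient flows goes back to Łojasiewicz and Kurdyka [15]. The optimal exponent comes from combining this method with a maximal function estimate and a quantitative form of the classical transversality of conjugate points along rays [12], [16]. For an analogous smoothed analysis in zero-sum games, see [17].

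*Notation:* The Euclidean norm and operator norm are written $|\cdot|$, Lebesgue measure is $\operatorname{meas}$, and Riemannian volume is $\operatorname{vol}$. The unit ball of $\mathbb R^k$ has measure $\omega_k$. The $L_2$ and $C^1$ norms are taken in $s\in[0,1]$.

## II. Riemannian Geometry Preliminaries

Throughout, $(\mathcal M,g)$ is smooth, connected and complete, of dimension $n\ge2$, with distance $d$. By Nash's theorem we regard it as a submanifold of $\mathbb R^N$. The energy and the *residual* of a curve $c:[0,1]\to\mathcal M$ are
$$\mathcal E(c)=\frac12\int_0^1|\partial_sc|^2\,ds,\qquad r(c)=\Big\|\frac D{ds}\partial_sc\Big\|_{L_2}.$$
Geodesics are the curves with zero residual. They need not be minimizing.

For $\alpha>0$, the geometric heat flow is
$$\partial_\tau c=\alpha\frac D{ds}\partial_sc,\qquad c(0,\tau)=p,\quad c(1,\tau)=q.\tag{1}$$
A *solution* is smooth on $[0,1]\times(0,\infty)$, with $c$ and $\partial_sc$ continuous up to $\tau=0$. Every smooth initial curve has one, since local existence is standard and Proposition 1 below excludes blow-up. We write $c(\tau)$, $\mathcal E(\tau)$ and $r(\tau)$ along a solution. Because $\alpha$ only rescales time, we set $\alpha=1$ except in statements where it appears.

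The field $J=\partial_\tau c$ vanishes at $s=0,1$. It satisfies the Jacobi heat flow equation $\frac D{d\tau}J=\frac{D^2}{ds^2}J+R(J,\partial_sc)\partial_sc$ [6, Prop. 2], where $R$ is the curvature tensor. Integration by parts gives
$$\frac{d\mathcal E}{d\tau}=-r^2,\qquad \frac12\frac{d(r^2)}{d\tau}\le-\pi^2r^2+\int_0^1\langle J,R(J,\partial_sc)\partial_sc\rangle\,ds.\tag{2}$$
The second relation uses Wirtinger's inequality $\int|\frac D{ds}J|^2\ge\pi^2\int|J|^2$ in a parallel frame.

Fix $p\in\mathcal M$ and $L>0$. Unless stated otherwise, *all solutions start from a curve of length at most $L$*. The letter $C$ denotes constants, at least 1, that depend only on the embedded manifold, $p$ and $L$. Constants $C_\eta$ may also depend on $\eta$. Here $\eta$ is any positive number, and $\eta=0$ is also permitted when $\mathcal M$ is a real-analytic submanifold of $\mathbb R^N$.

Identify $T_p\mathcal M$ with $\mathbb R^n$ and set
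$$F=\exp_p,\qquad \gamma_v(s)=F(sv),\qquad \sigma(v)=\min_{|e|=1}|dF_v(e)|.$$
Thus $\sigma(v)=0$ exactly when the endpoints of $\gamma_v$ are conjugate along it. Let $Q_j=[-2L-j,2L+j]^n$. The compact set $\mathcal K=F(Q_3)$ contains the closed ball of radius $2L$ about $p$. Define
$$Z_\lambda=\{v\in Q_3:\sigma(v)\le\lambda\},\qquad S_q(\epsilon)=\{v\in Q_3:|F(v)-q|\le\epsilon\}.$$

Choose $\Lambda\ge1$ so that $|dF|,|d^2F|\le\Lambda$ on $Q_3$ and $d(x,y)\le\Lambda|x-y|$ on $\mathcal K$. Then $F$ and $\sigma$ are $\Lambda$-Lipschitz on $Q_3$. Compactness also gives, for $x,y\in\mathcal K$, $\nu\perp T_x\mathcal M$ and $\epsilon>0$,
$$|\langle\nu,y-x\rangle|\le C|\nu||y-x|^2,\qquad \operatorname{vol}\{y\in\mathcal K:|y-x|\le\epsilon\}\le C\epsilon^n.\tag{3}$$
Finally, $\Xi_q$ is the set of smooth curves from $p$ to $q$ with speed at most $2L$.

## III. Main Results

We first show that the flow quickly forgets a poor parametrization. The argument refines the usual Bochner estimate for the speed [4], [5]. Put $\vartheta(\tau)=1+2\sum_{k\ge1}e^{-k^2\pi^2\tau}$, and note that $\vartheta(1/2)<1.02$.

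**Proposition 1.** *Along a solution, neither the length nor the maximal speed exceeds its initial value, and $|\partial_sc(s,\tau)|\le\vartheta(\tau)L$ for $\tau>0$.*

*Proof.* For $h>0$ let $u=(|\partial_sc|^2+h^2)^{1/2}$. Then $u\,\partial_su=\langle J,\partial_sc\rangle$ and $u\,\partial_\tau u=\langle\frac D{ds}J,\partial_sc\rangle$. Hence
$$u\,(\partial_\tau u-\partial_s^2u)=(\partial_su)^2-|J|^2\le0,$$
and $\partial_su=0$ at $s=0,1$. So $u$ lies below the solution of the Neumann heat equation with the same initial value. That equation preserves the integral and does not increase the maximum. Its kernel $1+2\sum_ke^{-k^2\pi^2\tau}\cos(k\pi s)\cos(k\pi s')$ is at most $\vartheta(\tau)$. Now let $h\to0$. ∎

**Corollary 1.** *Every solution satisfies $c(\tau)\in\Xi_q$ for $\tau\ge1$, and*
$$r(\tau)^2\le C\big(\mathcal E(\tau-1)-\mathcal E(\tau)\big)\quad\text{for }\tau\ge2.\tag{4}$$
*In particular, $r(\tau)\to0$.*

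*Proof.* The first claim follows from Proposition 1. The curvature is bounded on $\mathcal K$, so (2) gives $d(r^2)/d\tau\le Cr^2$ for $\tau\ge1$. Therefore $r(\tau)^2\le C\int_{\tau-1}^\tau r^2$, which is (4). The right side tends to zero because $\mathcal E$ is monotone and nonnegative. ∎

The next step reduces the study of approximate geodesics to finite dimensions. Define
$$\Phi_q(v)=\tfrac12|v|^2+\langle dF_v(v),\,q-F(v)\rangle.$$
This is the energy of $\gamma_v$, corrected to first order for missing the target $q$.

**Proposition 2.** *On $Q_3$ we have $|d\Phi_q|\le C|F-q|$. If $c\in\Xi_q$ and $v=\partial_sc(0)$, then*
$$\|c-\gamma_v\|_{C^1}\le Cr(c),\qquad |\mathcal E(c)-\Phi_q(v)|\le Cr(c)^2.$$
*In particular, $v\in Q_0\cap S_q(Cr(c))$.*

*Proof.* The Gauss lemma states that $\langle dF_v(v),dF_v(e)\rangle=\langle v,e\rangle$. The derivative of $\Phi_q$ in the direction $e$ is therefore $\langle d^2F_v(v,e)+dF_v(e),\,q-F(v)\rangle$, which proves the first claim.

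In $\mathbb R^N$ we have $\partial_s^2c=\mathrm{II}_c(\partial_sc,\partial_sc)+\frac D{ds}\partial_sc$, where $\mathrm{II}$ is the second fundamental form. The geodesic $\gamma_v$ has the same initial data and solves this equation without the last term. Both curves stay in $\mathcal K$ with speed at most $2L$, and $(x,\xi)\mapsto\mathrm{II}_x(\xi,\xi)$ is Lipschitz on that compact subset of $T\mathcal M$. Grönwall's inequality gives $\|h\|_{C^1}\le Cr(c)$ for $h=c-\gamma_v$.

Since $h(0)=0$, $h(1)=q-F(v)$ and $\partial_s\gamma_v(1)=dF_v(v)$, integration by parts gives
$$\mathcal E(c)=\Phi_q(v)-\int_0^1\langle\partial_s^2\gamma_v,h\rangle\,ds+\frac12\int_0^1|\partial_sh|^2\,ds.$$
The vector $\partial_s^2\gamma_v$ is bounded and normal to $\mathcal M$. By (3), both integrals are at most $Cr(c)^2$ in absolute value. ∎

For a general smooth map, the set where the differential is nearly singular can be large. For the exponential map it is always thin.

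**Lemma 1.** *For every $\lambda>0$, $\operatorname{meas}Z_\lambda\le C\lambda$.*

*Proof.* We may assume that $\lambda$ is small. Fix a unit vector $\theta$ and work in a parallel orthonormal frame along $t\mapsto F(t\theta)$, for $t\ge0$ with $t\theta\in Q_3$. All constants are uniform in $\theta$. By polar coordinates, it suffices to show that $\mathcal T=\{t\ge0:t\theta\in Z_\lambda\}$ has measure at most $C\lambda$.

For $t_i\in\mathcal T$ choose a unit vector $e_i$ with $|dF_{t_i\theta}(e_i)|\le\lambda$. The Jacobi field $Y_i(t)=dF_{t\theta}(te_i)$ satisfies
$$Y_i(0)=0,\qquad |Y_i'(0)|=1,\qquad |Y_i(t_i)|\le C\lambda.$$
The Jacobi equation has bounded coefficients, so $C^{-1}\le|Y_i|+|Y_i'|\le C$ and $|Y_i''|\le C$. For small $\lambda$, the norm of $u_i=Y_i'(t_i)$ is thus bounded above and away from zero.

For $t_i,t_j\in\mathcal T$, the Wronskian $\langle Y_i,Y_j'\rangle-\langle Y_i',Y_j\rangle$ is constant and vanishes at $0$. Evaluating it at $t_j$ gives $|\langle Y_i(t_j),u_j\rangle|\le C\lambda$. Taylor's formula gives $Y_i(t_j)=(t_j-t_i)u_i+O(\lambda+|t_j-t_i|^2)$. For $t_i\ne t_j$ it follows that
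$$\frac{|\langle u_i,u_j\rangle|}{|u_i||u_j|}\le C_1\Big(\frac\lambda{|t_i-t_j|}+|t_i-t_j|\Big)$$
with a fixed constant $C_1$.

Let $H=4nC_1$. If $H\lambda\le|t_i-t_j|\le1/H$, the right side is at most $1/(2n)$. This cannot hold for all pairs among $n+1$ vectors in $\mathbb R^n$, because their normalized Gram matrix would be strictly diagonally dominant. So within an interval of length $1/H$, an $H\lambda$-separated subset of $\mathcal T$ has at most $n$ points. The part of $\mathcal T$ in that interval therefore has measure at most $2nH\lambda$. A bounded number of such intervals covers $\mathcal T$. ∎

We can now specify the endpoints to be removed. Let $0<\lambda\le1/2$. Call $q\in\mathcal K$ *$\lambda$-regular* if
$$\operatorname{meas}\big(Z_{3\Lambda\lambda}\cap S_q(\epsilon)\big)\le\frac{\omega_{n-1}}{\lambda}\Big(\frac{\epsilon}{5\Lambda}\Big)^n\quad\text{for all }\epsilon>0.\tag{5}$$

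**Lemma 2.** *The points that are not $\lambda$-regular form a relatively open subset of $\mathcal K$ of volume at most $C\lambda^2$. If $q$ is $\lambda$-regular, then $\sigma>\lambda$ on $Q_2\cap S_q(\lambda^2)$.*

*Proof.* If (5) fails for $(q,\epsilon)$, it fails for $(q',\epsilon+|q-q'|)$ when $q'$ is near $q$. This proves openness.

For each nonregular point choose a radius at which (5) fails. These radii are bounded. The Vitali covering lemma selects disjoint closed balls of $\mathbb R^N$, with centers $q_i$ and radii $\epsilon_i$, whose fivefold dilates cover the nonregular set. The sets $S_{q_i}(\epsilon_i)$ are disjoint. By (3) and Lemma 1, the volume in question is at most
$$C\sum_i\epsilon_i^n\le C\lambda\sum_i\operatorname{meas}\big(Z_{3\Lambda\lambda}\cap S_{q_i}(\epsilon_i)\big)\le C\lambda^2.$$

Suppose next that $v\in Q_2\cap S_q(\lambda^2)$ and $|dF_v(e)|\le\lambda$ for a unit vector $e$. The cylinder
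$$\{v+te+w:\ |t|\le\lambda,\ w\perp e,\ |w|\le\lambda^2\}$$
lies within $2\lambda\le1$ of $v$, so it is contained in $Z_{3\Lambda\lambda}$. On it, Taylor's formula gives $|F-q|\le(2+3\Lambda)\lambda^2\le5\Lambda\lambda^2$. Its measure is $2\omega_{n-1}\lambda^{2n-1}$, which is twice what (5) allows for $\epsilon=5\Lambda\lambda^2$. Hence $q$ is not $\lambda$-regular. ∎

We also need a standard consequence of cell decomposition, proved in the Appendix.

**Lemma 3 (Tame paths).** *Let $Q\subset\mathbb R^n$ be a closed cube with sides parallel to the axes, and let $P:Q\to\mathbb R^N$ be polynomial of degree at most $k$. There is $m=m(n,N,k)$ such that each set $\{v\in Q:|P(v)-y|\le\epsilon\}$ is a union of at most $m$ pieces with the following property. Any two points of a piece are joined inside it by a path $\beta$ made of at most $m$ arcs, on each of which all coordinates of $\beta$ and $P\circ\beta$ are monotone. The same holds, with $m=m(P,Q)$, if $P$ is real analytic near $Q$.*

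The next proposition describes, at every scale, the initial velocities that nearly hit a regular endpoint.

**Proposition 3.** *Let $q$ be $\lambda$-regular. Put $\epsilon_0=\lambda^2/\Lambda$ and $V_q=Q_1\cap F^{-1}(q)$.*

*(a) For $\epsilon\ge\epsilon_0$, the set $Q_1\cap S_q(\epsilon)$ is covered by at most $C_\eta\lambda^{-\eta}$ sets. Any two points in one of these sets are joined by a path in $S_q(3\epsilon)$ of length at most $C_\eta\epsilon/\lambda$.*

*(b) The set $V_q$ has at most $C_\eta\lambda^{-\eta}$ points.*

*(c) For $\epsilon\le\epsilon_0$, each point of $Q_0\cap S_q(\epsilon)$ is joined to a point of $V_q$ by a path in $S_q(\Lambda\epsilon)$ of length at most $\Lambda\epsilon/\lambda$.*

*Proof.* (a) If $\eta>0$, fix an integer $k\ge2n/\eta$. By Taylor's theorem, $Q_1$ splits into at most $C_\eta\lambda^{-2n/k}\le C_\eta\lambda^{-\eta}$ cubes $Q$, each with a polynomial map $P$ of degree at most $k$ such that
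$$|F-P|\le\epsilon_0,\qquad|dF-dP|\le\epsilon_0\quad\text{on }Q.$$
In the analytic case with $\eta=0$, take $Q=Q_1$ and $P=F$.

The set $\{v\in Q:|P(v)-q|\le2\epsilon\}$ contains $Q\cap S_q(\epsilon)$ and is contained in $S_q(3\epsilon)$. Our cover consists of its pieces from Lemma 3, over all $Q$. It remains to bound the length of a path $\beta$ supplied by that lemma. By monotonicity, this length is at most $mn$ times the side of $Q_1$, so we may assume $\epsilon\le\lambda$. Parametrize $\beta$ by arc length and split it according to the size of $\sigma$.

Where $\sigma(\beta)>\lambda$, we have $|(P\circ\beta)'|\ge\lambda-\epsilon_0\ge\lambda/2$ almost everywhere. By monotonicity, $P\circ\beta$ has length at most $4mN\epsilon$. This part of $\beta$ therefore has length at most $8mN\epsilon/\lambda$.

For the remaining part, tile $\mathbb R^n$ by axis-parallel cubes of diameter $\epsilon$. A tile containing a point of $\beta$ with $\sigma\le\lambda$ lies in $Z_{3\Lambda\lambda}\cap S_q(4\Lambda\epsilon)$. By (5), there are at most $C/\lambda$ such tiles. By monotonicity, the length of $\beta$ in each tile is at most $mn\epsilon$. This part thus has length at most $C_\eta\epsilon/\lambda$ as well.

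(b) For distinct $v,w\in V_q$, Lemma 2 and Taylor's formula give
$$0=|F(w)-F(v)|\ge\lambda|w-v|-\tfrac\Lambda2|w-v|^2.$$
So $V_q$ is $(2\lambda/\Lambda)$-separated. For $\epsilon=\epsilon_0$ the sets in (a) have diameter at most $C_\eta\lambda$, so each contains at most $C_\eta$ points of $V_q$.

(c) Let $v\in Q_0\cap S_q(\epsilon)$. A minimizing geodesic from $F(v)$ to $q$ has length at most $\Lambda\epsilon\le\lambda^2$. Lift it through $F$, starting at $v$. While the lift remains in $Q_2$, it lies in $S_q(\Lambda\epsilon)$. By Lemma 2, $F$ is a local diffeomorphism along it, with $|dF^{-1}|\le1/\lambda$. The lift therefore has length at most $\Lambda\epsilon/\lambda\le1/2$. It cannot leave $Q_1$, so it extends over the whole geodesic and ends in $V_q$. ∎

**Corollary 2.** *Let $q$ be $\lambda$-regular.*

*(a) For every $\epsilon>0$, the set $\{\mathcal E(c):c\in\Xi_q,\ r(c)\le\epsilon\}$ is covered by intervals of total length at most $C_\eta\lambda^{-1-\eta}\epsilon^2$.*

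*(b) If $c\in\Xi_q$ and $r(c)\le\lambda^2/C$, then some $w\in V_q$ satisfies*
$$\|c-\gamma_w\|_{C^1}\le\frac C\lambda\,r(c),\qquad|\mathcal E(c)-\mathcal E(\gamma_w)|\le\frac C\lambda\,r(c)^2.\tag{6}$$

*Proof.* (a) By Proposition 2, these energies lie within $C\epsilon^2$ of $\Phi_q(Q_0\cap S_q(C\epsilon))$. Apply Proposition 3 at scale $C\epsilon$, using part (a) if $C\epsilon\ge\epsilon_0$ and parts (b) and (c) otherwise. Along all the resulting paths, $|d\Phi_q|$ is at most a constant times $\epsilon$. So $Q_0\cap S_q(C\epsilon)$ is covered by at most $C_\eta\lambda^{-\eta}$ sets, on each of which $\Phi_q$ varies by at most $C_\eta\epsilon^2/\lambda$.

(b) Apply Proposition 3(c) to $v=\partial_sc(0)$. It gives $w\in V_q$ with $|v-w|\le Cr(c)/\lambda$ and $|\Phi_q(v)-\Phi_q(w)|\le Cr(c)^2/\lambda$. Since $\Phi_q(w)=\mathcal E(\gamma_w)$ and $\|\gamma_v-\gamma_w\|_{C^1}\le C|v-w|$, Proposition 2 yields (6). ∎

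Our first theorem holds for all endpoints. Its hypothesis (a) is that of [6] with the sharp Wirtinger constant. Hypothesis (b) can be checked before the flow is run.

**Theorem 1.** *Let $0\le\kappa<\pi^2$ and $\rho=\pi^2-\kappa$. Let $c$ solve (1) with initial length at most $L$. Suppose that one of the following holds:*

*(a) $\langle J,R(J,\partial_sc)\partial_sc\rangle\le\kappa|J|^2$ along the solution;*

*(b) the sectional curvature is at most $\kappa/L^2$ on the closed ball of radius $L$ about $p$.*

*Then there is a geodesic $\gamma$ from $p$ to $q$ such that, for $\alpha\tau\ge1$,*
$$r(\tau)\le2L\,e^{-\rho(\alpha\tau-1)},\qquad\|c(\tau)-\gamma\|_{L_2}\le\frac{2L}\rho\,e^{-\rho(\alpha\tau-1)}.$$

*Proof.* By Proposition 1, in both cases the curvature integrand in (2) is at most $\kappa\vartheta^2|J|^2$. Hence
$$\tfrac12\,d(r^2)/d\tau\le\big(-\rho+\pi^2(\vartheta^2-1)\big)r^2.$$
Termwise integration gives $\pi^2\int_{1/2}^\infty(\vartheta^2-1)\,d\tau\le2.02\,(\vartheta(1/2)-1)<0.05$. Also $\int_{1/2}^1r^2\,d\tau\le\mathcal E(1/2)\le\frac12(1.02L)^2$, so $r\le1.02L$ at some time in $[1/2,1]$. Integrating from that time proves the bound on $r$.

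Since $\|\partial_\tau c\|_{L_2}=r$, the curves converge in $L_2$ with the stated bound. Choose $\tau_j\to\infty$ such that $\partial_sc(0,\tau_j)$ converges to some $v$. By Proposition 2, $c(\tau_j)\to\gamma_v$ in $C^1$. The limit is therefore a geodesic from $p$ to $q$. ∎

The main theorem drops the curvature hypothesis. Let $\Delta(\tau)$ denote the $C^1$ distance from $c(\tau)$ to the set of geodesics from $p$ to $q$.

**Theorem 2.** *Let $\mathcal M$ be complete, $p\in\mathcal M$ and $L>0$. For every $\delta\in(0,1]$ there is a Borel set $\mathcal B_\delta\subset\mathcal M$ of volume at most $\delta$ with the following properties. Let $q\notin\mathcal B_\delta$, and let $c$ be any solution of (1) with initial length at most $L$.*

*(i) If $\alpha\tau\ge1$ and $r(\tau)\le\delta/C$, then $\Delta(\tau)\le Cr(\tau)/\sqrt\delta$.*

*(ii) For every $\epsilon\in(0,1]$ and $\eta>0$,*
$$\operatorname{meas}\{\tau>0:\max(r(\tau),\Delta(\tau))>\epsilon\}\le\frac{C_\eta}{\alpha\,\delta^{1/2+\eta}}\log\frac2{\delta\epsilon}.$$
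*If $\mathcal M$ is a real-analytic submanifold of $\mathbb R^N$, this also holds with $\eta=0$.*

*(iii) There are a geodesic $\gamma$ from $p$ to $q$ and a number $A$, both depending on the solution, such that*
$$\|c(\tau)-\gamma\|_{C^1}\le A\,e^{-\alpha\sqrt\delta\,\tau/C}\quad\text{for all }\tau\ge0.$$

*The constants $C$ and $C_\eta$ do not depend on $\delta$, $\epsilon$, $\alpha$, $q$ or the initial curve.*

*Proof.* Let $C_2\ge4$ be at least the constant in Lemma 2, and put $\lambda=\sqrt{\delta/C_2}$. Let $\mathcal B_\delta$ be the set of points of $\mathcal K$ that are not $\lambda$-regular. Its volume is at most $\delta$. The endpoint $q$ of our solution lies in $\mathcal K$, so it is $\lambda$-regular.

(i) This follows from Corollaries 1 and 2(b).

(ii) For $j\ge0$ let $I_j=\{\tau\ge1:2^{-j-1}<r(\tau)\le2^{-j}\}$. The function $\mathcal E(\tau)$ has derivative $-r^2$, so it is injective on $\{r>0\}$. A change of variables and Corollary 2(a) give
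$$4^{-j-1}\operatorname{meas}I_j\le\int_{I_j}r^2\,d\tau=\operatorname{meas}\mathcal E(I_j)\le C_\eta\lambda^{-1-\eta}4^{-j}.$$
Thus $\operatorname{meas}I_j\le C_\eta\lambda^{-1-\eta}$ for every $j$. In addition, $\operatorname{meas}\{\tau\ge1:r>1\}\le\mathcal E(1)\le2L^2$.

By (i), we have $\max(r,\Delta)\le\epsilon$ whenever $\tau\ge1$ and $r\le\delta\epsilon/C$. The set in (ii) is therefore covered by $(0,1)$, the set $\{\tau\ge1:r>1\}$, and the $I_j$ with $2^{-j}>\delta\epsilon/C$. There are at most a constant times $\log(2/(\delta\epsilon))$ such indices, which proves (ii).

(iii) By Corollary 1, $r(\tau)\to0$. So (6) holds for all large $\tau$ with some $w(\tau)\in V_q$. The set $V_q$ is finite and $c(\tau)$ is continuous in $C^1$, so $w(\tau)$ is eventually a constant $w$. Hence $c(\tau)\to\gamma_w$ in $C^1$.

The gap $G(\tau)=\mathcal E(\tau)-\mathcal E(\gamma_w)$ is then nonnegative, and (6) gives $G'=-r^2\le-\lambda G/C$ for large $\tau$. By (4), $r(\tau)^2\le CG(\tau-1)$. The first inequality in (6) now proves the claim for large $\tau$, and enlarging $A$ covers the remaining times. ∎

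A solution can linger arbitrarily long near an unstable geodesic before leaving it. This is why $A$ depends on the solution, and why the uniform statement (ii) measures total time.

## IV. Stopping Rule for PDE Solvers

Solvers such as the pseudospectral method of [6] stop when the curve has nearly ceased to move, that is, when $r$ is small. For $q\notin\mathcal B_\delta$, Theorem 2(i) shows that a small residual certifies closeness to a true geodesic, and Theorem 2(ii) bounds the time needed to reach it. These statements concern the flow (1), and we do not analyze discretization error.

Let $T_\epsilon(q)$ be the supremum of $\inf\{\tau>0:\max(r,\Delta)\le\epsilon\}$ over all solutions with initial length at most $L$. The energy identity alone guarantees residual $\epsilon$ only after time $O(\epsilon^{-2})$.

**Corollary 3.** *Let $\mathcal M$ be complete and $p\in\mathcal M$.*

*(a) For almost every $q$, every solution of (1), of any initial length, converges exponentially in $C^1$ to a geodesic.*

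*(b) Let $B$ be the open ball of radius $L$ about $p$, and let $1\le b<2$. There is a function $\Theta$ with $\int_B\Theta^b\,d\mathrm{vol}<\infty$ such that, for almost every $q\in B$,*
$$T_\epsilon(q)\le\alpha^{-1}\Theta(q)\log(2/\epsilon)\quad\text{for all }\epsilon\in(0,1].$$

*Proof.* The set $\bigcap_j\mathcal B_{2^{-j}}$ is null. Removing it for each integer $L$ proves (a).

For (b), choose $\eta>0$ with $b(1/2+\eta)<1$. Let $j=j(q)\ge0$ be the least index with $q\notin\mathcal B_{2^{-j}}$. By Theorem 2(ii), we may take $\Theta(q)=C_\eta(j+1)2^{j(1/2+\eta)}$. For $j\ge1$, the set where $j(q)=j$ has volume at most $2^{1-j}$. Hence $\Theta^b$ is integrable on $B$. ∎

With $b=1$, the worst-case stopping time for a uniformly random target in $B$ is bounded by a random variable of mean $O(\alpha^{-1}\log(2/\epsilon))$.

## V. Analytical Evaluations

Two examples show the limits of Theorems 1 and 2. Both use the following lower bound.

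**Lemma 4.** *Let $\partial_\tau z=\partial_s^2z+Uz$ with $U(s,\tau)$ bounded, $z=0$ at $s=0,1$, and $z(s,0)>0$ on $(0,1)$. Suppose that $U\ge\pi^2-\mu-f(\tau)$ for $\tau\ge2$, where $f\ge0$ is integrable on $[2,\infty)$. Then $\|z(\tau)\|_{L_2}\ge ae^{-\mu\tau}$ for some $a>0$ and all $\tau\ge0$.*

*Proof.* The maximum principle gives $z\ge0$. The integral $I=\int_0^1z\sin(\pi s)\,ds$ satisfies $I'=\int_0^1(U-\pi^2)z\sin(\pi s)\,ds$. It stays positive because $U$ is bounded, and $I'\ge-(\mu+f)I$ for $\tau\ge2$. Integrate this inequality and use $I\le\|z\|_{L_2}$. ∎

### A. Optimal Rates on the Sphere

Let $p$ and $q$ lie on the equator $\{z=0\}$ of the unit sphere, at distance $\ell\in(0,\pi)$. Every geodesic joining them lies in the equator. Take an initial curve of length less than $\pi$ whose interior lies in $\{z>0\}$. Its length can be arbitrarily close to $\ell$.

The height satisfies $\partial_\tau z=\partial_s^2z+|\partial_sc|^2z$. The speed has mean at least $\ell$ and total variation at most $r$, so $|\partial_sc|^2\ge\ell^2-2\ell r$. By Theorem 1(b), $r$ is integrable on $[2,\infty)$. Lemma 4 gives
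$$\Delta(\tau)\ge\|z(\tau)\|_{L_2}\ge a\,e^{-(\pi^2-\ell^2)\tau}.\tag{7}$$
Thus the formula for the rate $\rho$ in Theorem 1 cannot be improved.

Now take $\mathcal M=S^2\times\mathbb R^{n-2}$ and $L=5$. Use the same solutions in the first factor and stationary segments in the second. Consider the endpoints whose spherical distance from $p$ lies in $[\pi-h,\pi)$ and whose Euclidean displacement is at most 1. For $h\le1$ they have volume at least $h^2/C$.

So for small $\delta$, *any* set of volume at most $\delta$ misses such an endpoint with $h\le C\sqrt\delta$. By (7), some solution with that endpoint converges at rate at most $2\pi h$. For all small $\epsilon$, it needs time at least $C^{-1}\delta^{-1/2}\log(1/\epsilon)$ to reach $\Delta\le\epsilon$. The exponent $1/2$ in Theorem 2(ii) and (iii) is therefore optimal for every $n\ge2$. On $S^2$, (7) also forces $\Theta\ge1/(\pi^2-\ell^2)$, so Corollary 3(b) fails for $b=2$.

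The sphere benchmark in [6] has $\ell\approx2.33$. Since $\ell^2>4$, the curvature condition of [6] fails for fields normal to the geodesic. The straight line between its endpoints in spherical coordinates has length at most $\pi\sqrt{(5/8)^2+(13/24)^2}<2.6$. For that initial curve, Theorem 1(b) applies with $\rho>3.1$.

### B. An Endpoint with No Exponential Rate

On $\mathbb R^2$ consider
$$g=\frac{dx^2}{W}+\frac{dz^2}{W^2},\qquad W(z)=1+\frac{z^2}{1+z^2},$$
with $p=(0,0)$ and $q=(\pi,0)$. The metric is complete because $1\le W\le2$. Its Gaussian curvature is
$$\tfrac12WW''-\tfrac14(W')^2\le\frac{(1+2z^2)(1-3z^2)}{(1+z^2)^4}\le1.$$
Since $\Gamma^z_{xx}=W'/2$, $\Gamma^z_{xz}=0$ and $\Gamma^z_{zz}=-W'/W$, the second component of (1) reads
$$\partial_\tau z=\partial_s^2z+Uz,\qquad U=\frac{(\partial_sx)^2-2(\partial_sz)^2/W}{(1+z^2)^2}.$$

Along a geodesic from $p$ to $q$, the quantity $\partial_sx/W$ is a nonzero constant. The geodesic is thus a graph $z(x)$, and the stationary equation becomes $z_{xx}=-z/(1+z^2)^2$. Unless $z\equiv0$, multiplying by $z$ and integrating gives $\int_0^\pi z_x^2<\int_0^\pi z^2$, contrary to Wirtinger's inequality. So $\gamma(s)=(\pi s,0)$ is the only geodesic from $p$ to $q$.

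Start from any smooth curve with $z>0$ on $(0,1)$, and suppose that $c(\tau)\to\gamma$ exponentially in $L_2$. By Corollary 1, the coordinates of $c(\tau)$ are bounded in $H^2$ for $\tau\ge2$. The interpolation inequality $\|h\|_{C^1}\le C\|h\|_{H^2}^{3/4}\|h\|_{L_2}^{1/4}$ makes the convergence exponential in $C^1$. Then $U\to\pi^2$ uniformly and exponentially fast. Lemma 4 with $\mu=0$ shows that $z$ does not tend to zero, a contradiction.

Exponential convergence therefore fails for this endpoint, so "almost every" cannot be replaced by "every" in Corollary 3(a). The initial curve can have maximal speed arbitrarily close to $\pi$, and Proposition 1 preserves that bound. Hence $\pi^2$ cannot be replaced by a larger threshold in either hypothesis of Theorem 1.

## VI. Conclusion

On a complete manifold, with one endpoint and a bound on the initial length fixed, the curvature hypothesis of [6] can be traded for the removal of a set of endpoints of volume $\delta$. The flow then converges at a rate of order at least $\sqrt\delta$, and its stopping time is logarithmic in the accuracy, uniformly in the initial curve. For guarantees that cover all endpoints, the optimal curvature threshold is $\pi^2$. We have not determined whether the loss $\delta^{-\eta}$ in Theorem 2(ii) is necessary for smooth metrics. Explicit constants for that theorem and a version for discretized flows also remain to be found.

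## Appendix

*Proof of Lemma 3.* Semialgebraic sets form an o-minimal structure, as do the sets definable from analytic functions restricted to compact cubes [18], [19]. We use three facts about such structures [18, Ch. 3]:

- Every definable set is a finite union of cells, and the nonempty fibers of a cell over its first coordinates are cells.
- A definable function of one variable is monotone on each interval of some finite partition.
- The finite members of a definable family of sets have uniformly bounded cardinality.

Let $t$ collect the parameters $y$ and $\epsilon$. In the polynomial case, include also the coefficients of $P$ and the center and side of $Q$. Decompose the definable set $\{(t,v):v\in Q,\ |P(v)-y|\le\epsilon\}$ into cells. The pieces for a given $t$ are the nonempty fibers of these cells, so their number is bounded.

Each piece is a bounded cell. Rescaling its free coordinates successively between their bounding functions gives a homeomorphism onto an open unit cube or a point. This homeomorphism is definable jointly in $t$. Pulling back line segments yields a definable family of continuous paths $\beta$ joining all pairs of points in the piece.

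Each coordinate of $\beta$ or $P\circ\beta$ fails to be locally monotone at only finitely many parameter values. These finite sets form a definable family, so their size is uniformly bounded. Cutting $\beta$ at all of them gives the required arcs. ∎
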